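\documentclass[conference]{IEEEtran}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Rebalancing Mobility-On-Demand Systems\\ When Passengers Wait:\\ Stability of Open-Loop Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Pavone rebalance a fleet of robotic vehicles with Poisson streams of ``virtual passengers,'' and optimize these streams on the assumption that real passengers who find no vehicle are lost. We ask what the same policies do, in the same Markov model, when passengers wait. The optimal policy turns out to be unstable on every network and for every fleet size. On a ring of $N$ stations it can serve at most a fraction $6/N$ of patient passengers whatever the fleet, although a large fleet would serve almost all impatient ones. For policies whose empty trips connect all stations, we attach an explicit load to each station. Stability requires the \emph{largest} load to be below one, and holds above an explicit fleet size if the \emph{sum} of the loads is below one. For large fleets the first condition is exact when all origin--destination pairs have demand, while the second is sharp on rings. If each parked vehicle carries its own timer, we find the exact stability threshold. This yields communication-free policies that are stable with any fleet above the classical lower bound, at a rebalancing cost arbitrarily close to optimal. The same argument proves a 1994 conjecture of Fayolle and Lasgouttes on polling with state-dependent routing, for empty-vehicle routing with one closed class.
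\end{abstract}

\section{Introduction}

In a mobility-on-demand (MOD) system, one-way trips carry vehicles away from the places where they are needed, and empty trips must bring them back. Zhang and Pavone \cite{ZP} proposed a simple way to arrange this for self-driving vehicles. Each station generates a Poisson stream of \emph{virtual passengers}, each of which drives off a parked vehicle if there is one. If real passengers who find no vehicle are lost, the system is a closed Jackson network. A linear program then gives the cheapest streams that equalize vehicle availability, and the common availability tends to one as the fleet grows. Static policies for such loss models now come with strong guarantees \cite{BDLY,BFL,ES}.

Real passengers often wait. Zhang and Pavone note this, and when they simulate waiting passengers they switch to a centralized feedback policy. This leaves a natural question: \emph{do virtual passengers still work when the real ones are patient?} One might expect patience to help, since no demand is thrown away.

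Earlier work on waiting passengers does not answer the question. Pavone et al.\ \cite{PSFR} studied a deterministic fluid model, found the minimum fleet $m^*$, and proved local stability of open-loop rebalancing. Stochastic stability has been proved for dispatch policies that observe the queues throughout the network \cite{KL,LPCJ}. Without any rebalancing the system is never positive recurrent \cite{ADF}. The closest work is that of Fayolle and Lasgouttes \cite{FL}, who considered a \emph{single} taxi that never parks and follows one routing matrix when loaded and another when empty. They gave necessary conditions for stability, proved them sufficient when the two matrices coincide or when further inequalities hold, and conjectured that they are always sufficient. We know of no earlier proof, and of no corresponding criterion for a fleet. The difficulty is that there is no product form, and that a queue at one station diverts vehicles and can starve others.

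\emph{Statement of contributions}: We obtain four results for Poisson demand and exponential travel times. First, every policy that is optimal in the sense of \cite{ZP} is unstable for every fleet size (Theorem \ref{th:nec}). Second, for a policy whose empty trips connect all stations, we define loads $\rho_i$ by one linear system. The condition $\max_i\rho_i<1$ is necessary for stability. It is sufficient for large fleets under an irreducibility assumption that holds whenever all origin--destination pairs have demand (Theorem \ref{th:max}). The condition $\sum_i\rho_i<1$ is sufficient on every network, above an explicit fleet size (Theorem \ref{th:sum}). Third, on rings the sum is the true threshold, and patience can reduce throughput by a factor proportional to the number of stations (Theorem \ref{th:ring}). Fourth, moving the Poisson clock from the station to the vehicle gives an exact stability criterion, and policies that are stable and nearly cost-optimal for every fleet $m>m^*$ (Corollary \ref{cor:design}). As a by-product we prove the conjecture of \cite{FL} when the empty-taxi routing has one closed class, which is the case in which their conditions are uniquely defined (Theorem \ref{th:FL}). None of this contradicts \cite{ZP}, whose theorems concern the loss model.

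\emph{Organization}: Section \ref{sec:back} recalls the tools we use, and Section \ref{sec:model} sets up the model. Section \ref{sec:main} contains the stability criteria and the resulting policies. Section \ref{sec:ring} studies the ring, Section \ref{sec:FL} treats the single taxi, and Section \ref{sec:conc} concludes.

\section{Background Material}\label{sec:back}

Flows and queue lengths are row vectors, times and weights are column vectors, and $|x|=\sum_i|x_i|$. Vector inequalities, including strict ones, hold in every coordinate.

If a finite stochastic matrix $\alpha$ has exactly one closed class, it has a unique stationary distribution $\pi$, whose support is that class. The equation $x(I-\alpha)=y$ is then solvable if and only if $\sum_iy_i=0$, and solutions differ by multiples of $\pi$.

We use Foster's criterion with state-dependent steps \cite{FMM}. Consider a countable Markov chain $X$, in discrete time or with bounded rates, and a function $f\ge0$ whose mean after one jump is finite from every state. Suppose there is $\varepsilon>0$ such that each state $x$ outside a finite set has a time $t(x)\ge1$ with
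\begin{equation}\label{eq:foster}
\E_x f(X(t(x)))\le f(x)-\varepsilon\,t(x).
\end{equation}
Then the finite set is reached in finite expected time from every state, and a stationary distribution exists.

We verify \eqref{eq:foster} through fluid limits, following \cite{RS,Dai}. A time is \emph{regular} if all functions under discussion are differentiable there. For Lipschitz or monotone functions almost every time is regular. We often use the fact that a nonnegative function has derivative zero at an interior regular time at which it vanishes.

\section{Model Description and Problem Formulation}\label{sec:model}

\subsection{Model with patient passengers}

There are $m$ vehicles and a set $S$ of $N\ge2$ stations. Passengers arrive at station $i$ in a Poisson stream of rate $\lambda_i>0$ and travel to $j$ with probability $p_{ij}$. The matrix $P=(p_{ij})$ is irreducible with zero diagonal. A trip from $i$ to $j$, loaded or empty, takes an exponential time of mean $T_{ij}>0$. So far this is the model of \cite{ZP}. Our one change is that a passenger who finds no vehicle joins a first-come first-served queue. An arriving vehicle takes the first waiting passenger, and parks if there is none.

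Empty vehicles leaving $i$ go to $j$ with probability $\alpha_{ij}$, where $\alpha$ is stochastic with zero diagonal. We consider two rules for when they leave.
\begin{itemize}
\item \emph{Virtual-passenger policy} $(\psi,\alpha)$, as in \cite{ZP}: while station $i$ has a parked vehicle, empty departures occur there at rate $\psi_i\ge0$.
\item \emph{Timer policy} $(w,\alpha)$: each vehicle parked at $i$ leaves empty at rate $1/w_i$, where $0\le w_i<\infty$. If $w_i=0$ it leaves at once.
\end{itemize}
Neither rule needs communication between stations. A policy is \emph{connected} if $\alpha$ is irreducible and, for a virtual-passenger policy, $\psi>0$.

Let $q_i$ be the number of waiting passengers, $v_i$ the number of parked vehicles, and $e_{ij}$ the number of vehicles en route from $i$ to $j$. Thus $q_iv_i=0$. Let $z_i=v_i+\sum_je_{ji}$ be the number of vehicles \emph{owned} by $i$. We draw each destination at departure, so $(q,v,e)$ is a Markov chain with bounded rates. The system is \emph{stable} if this chain has a stationary distribution.

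Under a connected policy, the vehicles can with positive probability clear all queues and then follow any prescribed $\alpha$-paths. Hence one state is accessible from all others. The stationary distribution is then unique when it exists, and under it empty departures have positive rate at every station.

\subsection{Rebalancing loads}

If every passenger is served and empty vehicles leave station $i$ at rate $r_i$, conservation of vehicles reads
\begin{equation}\label{eq:bal}
r(I-\alpha)=\lambda(P-I).
\end{equation}
Put $\tau_i=\sum_jp_{ij}T_{ij}$ and $\sigma_i=\sum_j\alpha_{ij}T_{ij}$. For irreducible $\alpha$, let $r^0$ be the solution of \eqref{eq:bal} whose smallest coordinate is zero. The positive solutions are $r^0+\theta\pi$ with $\theta>0$. For a connected policy define
\[
m_\alpha=\lambda\tau+r^0\sigma ,
\]
and for a connected virtual-passenger policy define the \emph{loads}
\[
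\rho_i=r^0_i/\psi_i .
\]

Call a virtual-passenger policy \emph{balanced} if $r=\psi$ solves \eqref{eq:bal}. In the loss model these are exactly the policies with equal availabilities, and their availability tends to one as $m\to\infty$ \cite[Secs.~III-C and IV-A]{ZP}. The Optimal Rebalancing Problem (ORP) of \cite{ZP} minimizes $\psi\sigma$ over balanced policies. In the variables $\beta_{ij}=\psi_i\alpha_{ij}$ it is a minimum cost flow problem. Let $C^*$ be its value and put
\[
m^*=\lambda\tau+C^* .
\]
This is the fleet bound of \cite{PSFR}: by Little's law, any stationary operation that serves all passengers, with or without feedback, keeps at least $m^*$ vehicles on the road on average.

\subsection{Problem formulation}

\begin{quote}
{\bf Patient Rebalancing Problem}: Decide which of the above policies are stable, and with how many vehicles. In particular, decide whether stability is compatible with a fleet close to $m^*$ and a rebalancing cost close to $C^*$.
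\end{quote}

\section{Stable Rebalancing}\label{sec:main}

The three lemmas of this section are proved in the supplemental material.

\subsection{Necessary conditions}

\begin{lemma}[Stationary flows]\label{lem:flows}
Under a stationary distribution of either kind of policy, the rates $r_i$ of empty departures satisfy \eqref{eq:bal}. The mean number of vehicles traveling empty is $r\sigma$, and
\begin{equation}\label{eq:fleet}
m=\lambda\tau+r\sigma+\E|v| .
\end{equation}
For a timer policy, $\E v_i=r_iw_i$. For a virtual-passenger policy, $r_i=\psi_iA_i$, where $A_i=\mathbb P(v_i>0)<1$.
\end{lemma}

\begin{theorem}[Necessary conditions]\label{th:nec}
Consider a virtual-passenger policy that is stable with $m$ vehicles.
\begin{enumerate}
\item If it is connected, then $\max_i\rho_i<1$ and $m>m_\alpha+|\rho|$.
\item If it is balanced, then it is connected.
\end{enumerate}
In particular, every optimal solution of the ORP is unstable for every $m$.
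\end{theorem}

\begin{proof}
For a connected policy $r>0$, so $r^0<r<\psi$ by Lemma \ref{lem:flows}. Also $\E v_i\ge A_i>\rho_i$. With \eqref{eq:fleet} this proves the first claim.

Suppose next that the policy is balanced but not connected. Where $\psi_i=0$, replace row $i$ of $\alpha$ by a self-loop. This affects neither the dynamics nor \eqref{eq:bal}. The vector $\psi-r$ is an invariant measure of $\alpha$ with support $\{i:\psi_i>0\}$, so this support is a union of closed classes. Each remaining station is a closed class by itself. Since the policy is not connected, there are at least two classes. Let $H$ be one of them. No empty trip enters or leaves $H$.

Let $h$ be the indicator column of $H$ and let $g=Ph-h$. Then $g\ne0$ because $P$ is irreducible, and $\lambda g=\psi(I-\alpha)h=0$. Consider
\[
U=zh+qg .
\]
A passenger arrival at $i$ changes $U$ by $g_i$ on average, whether or not a vehicle is parked there. A vehicle arrival changes $U$ by zero on average, and an empty departure does not change it. So $U$ is a martingale. Its predictable quadratic variation grows at a bounded rate that is at least $\sum_i\lambda_ig_i^2>0$.

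Start at a positive recurrent state, and let $t_0$ be the return time. Since $\E t_0<\infty$, optional stopping gives
\[
\E\bigl(U(t_0)-U(0)\bigr)^2\ge \E t_0\sum_i\lambda_ig_i^2>0 .
\]
But $U(t_0)=U(0)$. This proves the second claim.

Finally, if $(\psi,\alpha)$ is balanced and connected, then $(\psi-\theta\pi,\alpha)$ is balanced and cheaper for small $\theta>0$. Hence no optimal solution of the ORP is connected.
\end{proof}

The case $\psi=0$ is the instability result of \cite{ADF}. For a single taxi with Poisson arrivals, instability in the presence of several closed classes is stated in \cite[Sec.~3]{FL}.

\subsection{An explicit sufficient condition}

Let $E_i(t)$, $D_i(t)$ and $Y_i(t)$ count passenger arrivals, loaded departures and empty departures at $i$ up to time $t$. We build the system for all fleet sizes and initial states from the same independent primitives. These are the processes $E_i$, two i.i.d.\ lists of destinations at each station (one for loaded and one for empty departures), and unit Poisson processes $\Pi_i,\Pi_{ij}$. The number of trips completed from $i$ to $j$ is $\Pi_{ij}(\int_0^te_{ij}/T_{ij})$. For a virtual-passenger policy,
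\begin{equation}\label{eq:Y}
Y_i(t)=\Pi_i\Bigl(\psi_i\int_0^t\one\{v_i>0\}\Bigr),
\end{equation}
and for a timer with $w_i>0$ we have $Y_i(t)=\Pi_i(\int_0^tv_i/w_i)$. We work on the almost sure event on which all primitives obey the strong law of large numbers. To \emph{scale by $L$} is to replace a process $X(t)$ by $X(Lt)/L$.

\begin{lemma}[Fluid limits]\label{lem:fluid}
Fix a policy and $m$. Any sequence of initial states and scales $L\to\infty$ has a subsequence along which the scaled $q(0)$ converges in $[0,\infty]^N$ and the scaled $D,Y$ converge uniformly on compact sets. The limits $D,Y$ start at zero, are nondecreasing, and are Lipschitz with a constant $\kappa$ that does not depend on the sequence. They satisfy
\begin{align}
&q(t)=q(0)+\lambda t-D(t)\ge0,\label{F1}\\
&Y(t)(I-\alpha)=D(t)(P-I),\label{F2}\\
&\dot Y_i(t)=0\quad\text{whenever }q_i(t)>0.\label{F3}
\end{align}
For a connected policy, at regular times,
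\begin{equation}\label{F4}
\dot D\tau+\dot Ys\ge m,
\end{equation}
where $s_i=\sigma_i+m/\psi_i$ for virtual passengers and $s_i=\sigma_i+w_i$ for timers.
\end{lemma}

The next theorem is the key step. Its proof converts the backlog into a vector $u$ that counts, at each station, the empty trips that must be skipped to clear it. This vector obeys a maximum principle.

\begin{theorem}[Draining]\label{th:drain}
Let $P$ and $\alpha$ be any stochastic matrices such that $\alpha$ has exactly one closed class, and let $\tau,s>0$. Suppose that some $r>0$ satisfies \eqref{eq:bal} and $\lambda\tau+rs\le m$. For each $\kappa$ there is $C$ such that every $\kappa$-Lipschitz solution of \eqref{F1}--\eqref{F4} with $D(0)=Y(0)=0$ and finite $q(0)$ has $q(t)=0$ for all $t\ge C|q(0)|$.
\end{theorem}

\begin{proof}
Let $u(0)$ be the unique solution of $u(0)(I-\alpha)=q(0)(I-P)$ and $u(0)s=q(0)\tau$. It is linear in $q(0)$. Put $u(t)=u(0)+Y(t)-rt$. By \eqref{F1}, \eqref{F2} and \eqref{F4},
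\begin{equation}\label{eq:u}
u(I-\alpha)=q(I-P),\qquad us\ge q\tau
\end{equation}
at all times. By \eqref{F3}, $\dot u_i=-r_i$ whenever $q_i>0$.

We first dispose of the set $R$ of transient states of $\alpha$, if it is nonempty. Let $h>0$ solve $h(I-\alpha_{RR})=(1,\dots,1)$, and put $V_0=\max_{i\in R}u_i/h_i$. If $V_0>0$ and $i$ attains the maximum, then \eqref{eq:u} gives
\[
q_i\ge u_i-\sum_{j\in R}u_j\alpha_{ji}\ge V_0>0 .
\]
At a regular time it follows that $\dot V_0=-r_i/h_i$. Hence $u\le0$ on $R$ from a time $t_1=O(|q(0)|)$ on. If $R$ is empty, take $t_1=0$.

Now put $V=\max_{i\notin R}u_i/\pi_i$. For $t>t_1$ we have $u\le V\pi$ in every coordinate, so $V\ge0$ by \eqref{eq:u}. Fix a regular $t>t_1$ with $q(t)\ne0$, and let $J=\{i:u_i=V\pi_i\}$. We claim that $q_i>0$ for some $i\in J$. Otherwise every $i\in J$ satisfies
\[
0\ge-(qP)_i=u_i-(u\alpha)_i=\sum_j(V\pi_j-u_j)\alpha_{ji} .
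\]
All terms on the right are nonnegative, so $J$ contains every $j$ with $\alpha_{ji}>0$. The set $J$ meets the closed class, and each state of that class is accessible from every station. Thus $J=S$ and $q(t)=0$, a contradiction.

For such an $i$, the nonnegative function $V\pi_i-u_i$ vanishes at $t$, so $\dot V\pi_i=\dot u_i=-r_i$. In particular $\pi_i>0$ and $\dot V\le-\min_jr_j$. Since $V\ge0$ and $V(t_1)=O(|q(0)|)$, the function $q$ has a zero in $[0,C|q(0)|]$ for a suitable $C$.

It remains to see that $q$ stays at zero. Suppose that $q(t_2)=0$ and $q\ne0$ on $(t_2,t_3]$. Restarting the solution at $t_2+\varepsilon$ produces a zero within a further time $O(\varepsilon)$, which is impossible for small $\varepsilon$.
\end{proof}

\begin{theorem}[Explicit fleet sizes]\label{th:sum}
\leavevmode
\begin{enumerate}
\item A connected virtual-passenger policy is stable if
\[
m\Bigl(1-\sum_i\rho_i\Bigr)>m_\alpha .
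\]
\item A connected timer policy is stable if and only if
\[
m>m_\alpha+r^0w .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Both inequalities say that $m>\lambda\tau+r^0s$, with $s$ as in Lemma \ref{lem:fluid}. So Theorem \ref{th:drain} applies with $r=r^0+\theta\pi$ for small $\theta>0$. Along any sequence of initial states with $L=|q(0)|\to\infty$, it follows that $|q(CL)|/L\to0$ almost surely. This ratio is at most $1+|E(CL)|/L$, which is uniformly integrable. Hence $\E|q(CL)|\le L/2$ outside a finite set of initial states. This is \eqref{eq:foster} with $f=|q|$ and $t(x)=C|q|$.

Conversely, a stable connected timer policy has $m=\lambda\tau+r(\sigma+w)$ with $r>r^0$, by Lemma \ref{lem:flows}.
\end{proof}

\subsection{Networks without traps}

Theorems \ref{th:nec} and \ref{th:sum} leave a gap between the largest load and the sum of the loads. For $H\subseteq S$, let $K^H$ be the matrix that takes its rows in $H$ from $P$ and its other rows from $\alpha$. It describes the route of a spare vehicle when the stations in $H$ have long queues. We say that there are \emph{no traps} if every $K^H$ is irreducible.

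This holds whenever $\alpha$ is irreducible and $p_{ij}>0$ for all $i\ne j$, as happens when $P$ is estimated with Laplace smoothing. Indeed, for nonempty $H$ every station leads to $H$, and a station of $H$ leads to all others in one step.

Without traps, the stations can be ranked so that the first nonempty queue always shrinks, wherever the spare vehicles are parked.

\begin{lemma}[The first queue shrinks]\label{lem:first}
Consider a connected virtual-passenger policy with no traps and $\max_i\rho_i<1$. There are a numbering of the stations and $\delta>0$ with the following property. Let $Q,R\subseteq S$ be disjoint and nonempty, and let $d,y\ge0$ satisfy
\begin{gather*}
y_i=0\ \ (i\in Q),\qquad d_i=\lambda_i\ \ (i\notin Q),\\
y_i=\psi_i\ \ (i\in R),\qquad d_i+y_i=(dP+y\alpha)_i\ \ (i\notin R).
\end{gather*}
Then $d_k\ge\lambda_k+\delta$ for $k=\min Q$.
\end{lemma}

\begin{theorem}[Exact criterion without traps]\label{th:max}
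For a connected virtual-passenger policy with no traps, the following are equivalent: (i) it is stable for some $m$; (ii) it is stable for all sufficiently large $m$; (iii) $\max_i\rho_i<1$.
\end{theorem}

\begin{proof}
By Theorem \ref{th:nec}, we need only show that (iii) implies (ii). Number the stations as in Lemma \ref{lem:first}. Choose weights $c_N,\dots,c_1\ge1$ in turn so that $c_k\delta\ge1+\sum_{i>k}\lambda_ic_i$. Every $d$ as in the lemma then satisfies
\begin{equation}\label{eq:dc}
dc\ge\lambda c+1 .
\end{equation}
We claim that for all large $m$ and all initial states with $|q(0)|\ge(\lambda c+2)m$,
\begin{equation}\label{eq:claim}
\E\,D(m)c\ge(\lambda c+\tfrac12)m .
\end{equation}
This gives \eqref{eq:foster} with $f=qc$ and $t(x)=m$.

Suppose that \eqref{eq:claim} fails along a sequence with $m\to\infty$. By Fatou's lemma there are a sample point obeying the strong laws and a subsequence on which $D(m)c/m$ converges to a limit smaller than $\lambda c+1$. By this bound and \eqref{eq:Y}, only $O(m)$ trips are completed in $[0,m]$. The strong law for $\Pi_{ij}$ then gives $\int_0^me_{ij}=O(m)$. Hence, for each $\eta>0$,
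\begin{equation}\label{eq:road}
\int_0^m\one\{|z-v|>\eta m\}\,dt=o(m).
\end{equation}

Scale by $m$ and pass to a further subsequence on which the initial values converge, allowing $q_i(0)=\infty$. By Helly's theorem we may assume that $D$ and $Y$ converge pointwise on $[0,1]$ to nondecreasing functions. The limit $D$ need not be continuous. The limits satisfy \eqref{F1} and
\[
z(t)=z(0)+D(t)(P-I)+Y(t)(\alpha-I)\ge0 ,
\]
with $|z(t)|=1$. Also $|q(t)|\ge1$, because $|D(1)|\le D(1)c<\lambda c+1$.

Fix a regular $t\in(0,1)$. Put $d=\dot D(t)$ and $y=\dot Y(t)$, and let
\[
Q=\{i:q_i(t)>0\},\qquad R=\{i:z_i(t)>0\}.
\]
Both sets are nonempty. The counting processes are monotone and their limits are continuous at $t$. So a coordinate of $q$ or $z$ that is positive in the limit at $t$ is, for large $m$, bounded away from zero on a fixed neighborhood of $t$ in the scaled system.

If $i\in Q$, no vehicle is parked at $i$ during such a neighborhood, so $y_i=0$. If $i\in R$, then by \eqref{eq:road} a vehicle is parked at $i$ during all but a vanishing fraction of such a neighborhood. In that case $i\notin Q$, and $y_i=\psi_i$ by \eqref{eq:Y}. Finally, $\dot q_i(t)=0$ for $i\notin Q$ and $\dot z_i(t)=0$ for $i\notin R$. These are the hypotheses of Lemma \ref{lem:first}, so \eqref{eq:dc} holds at almost every $t$. As $D$ is nondecreasing,
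\[
D(1)c\ge\int_0^1\dot D(t)c\,dt\ge\lambda c+1,
\]
a contradiction.
\end{proof}

A balanced connected policy has $\psi=r^0+\theta\pi$ with $\theta>0$, so all its loads are below one. We therefore have a full classification of the feasible points of the ORP when $p_{ij}>0$ for all $i\ne j$: \emph{the connected ones are stable for all large fleets, and the others are stable for none.}

\subsection{Policies for the minimum fleet}

\begin{corollary}\label{cor:design}
On any network, let $m>m^*$ and $\varepsilon>0$.
\begin{enumerate}
\item Some timer policy is stable with $m$ vehicles and has on average at most $C^*+\varepsilon$ vehicles traveling empty.
\item Some balanced virtual-passenger policy is stable with $m$ vehicles.
\end{enumerate}
\end{corollary}

\begin{proof}
Take an optimal flow of the ORP and add a small circulation along a cycle through all stations. Call the result $\beta$, and put $r_i=\sum_j\beta_{ij}$ and $\alpha_{ij}=\beta_{ij}/r_i$. Then $\alpha$ is irreducible and $r>0$ solves \eqref{eq:bal}. If the circulation is small enough, $r\sigma\le C^*+\varepsilon$ and $\lambda\tau+r\sigma<m$.

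Give every timer the mean $w_i=(m-\lambda\tau-r\sigma)/|r|$. Then $m=\lambda\tau+r(\sigma+w)$ and $r>r^0$, so the policy is stable by Theorem \ref{th:sum}. By Lemma \ref{lem:flows}, its stationary rates have the form $r+\theta\pi$ and satisfy the same equation for $m$. Thus $\theta=0$, which proves the first claim.

For the second, take $\psi=r+\theta\pi$. As $\theta\to\infty$ the loads tend to zero while $m_\alpha<m$ is fixed, so Theorem \ref{th:sum} applies.
\end{proof}

The second construction pays for stability with much empty driving. In the loss model its availability is at most $m/(\lambda\tau+\psi\sigma)$ by Little's law, and this tends to zero as $\theta\to\infty$. High availability in the loss model is therefore not necessary for stability. The next section shows how far it is from being sufficient.

\section{Case Study: A Ring Road}\label{sec:ring}

Place $N=2n\ge4$ stations $a_1,b_1,\dots,a_n,b_n$ clockwise on a ring, with indices modulo $n$. Passengers arrive at rate $\Lambda>1$ at each $a_l$ and at rate $1$ at each $b_l$, and ride one stop clockwise. Virtual passengers ride one stop counterclockwise. Their rate is $\varphi>0$ at each $b_l$ and $\chi\ge0$ at each $a_l$. Mean travel times are arbitrary.

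Here $r^0$ equals $\Lambda-1$ at each $b_l$ and $0$ at each $a_l$. For $\chi>0$ the policy is connected, with
\[
\max_i\rho_i=\frac{\Lambda-1}{\varphi},\qquad \sum_i\rho_i=\frac{n(\Lambda-1)}{\varphi}.
\]
Each pair $\{a_l,b_l\}$ is a trap: while $a_l$ has a queue, spare vehicles shuttle within the pair. Random fluctuations in demand then gather the spare vehicles in one pair at a time, so only one of the $n$ streams of rate $\varphi$ is at work.

\begin{theorem}[The sum of the loads is sharp]\label{th:ring}
Suppose that $\gamma=n(\Lambda-1)-\varphi>0$. For every $m$, every $\chi\ge0$ and every initial state,
\[
\liminf_{t\to\infty}|q(t)|/t\ge\gamma\quad\text{almost surely.}
\]
Thus, for $\chi>0$, all large fleets are stable if $\sum_i\rho_i<1$, and no fleet is stable if $\sum_i\rho_i>1$.
\end{theorem}

\begin{proof}
The last sentence follows from the growth bound and Theorem \ref{th:sum}. We prove the bound in three steps, with $m$ fixed.

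\emph{Step 1: time with vehicles parked in two pairs.} Let $G_l=D_{b_l}-Y_{a_{l+1}}$ be the net number of trips begun from pair $l$ to pair $l+1$. The number of vehicles owned by pair $l$ changes by $G_{l-1}-G_l$. Summing over an arc of pairs gives $|G_l-G_j|\le m$. Put
\[
Z_l=q_{b_l}+G_l=q_{b_l}(0)+E_{b_l}-Y_{a_{l+1}} .
\]
For $l\ne j$, let $J_{lj}(t)$ be the time in $[0,t]$ during which both $b_l$ and $b_j$ have a parked vehicle. At such times $|Z_l-Z_j|\le m$.

We use a discrete form of Tanaka's formula. Let $f$ be the even convex function on the integers that equals $x^2$ for $|x|\le m+1$ and continues with slope $2m+1$. Its second difference is $2$ for $|x|\le m$ and $0$ elsewhere. The jumps of $E_{b_l}$ and $E_{b_j}$ therefore contribute to $f(Z_l-Z_j)$ the term $2\int_0^t\one\{|Z_l-Z_j|\le m\}$ plus a martingale $M$, with $\E\sup_{t\le L}M(t)^2=O(L)$ uniformly in the initial state. Each jump of $Y_{a_{l+1}}$ or $Y_{a_{j+1}}$ contributes at least $-(2m+1)$. Writing $[X]$ for the increment of $X$ over any given interval, and using that $f$ is $(2m+1)$-Lipschitz, we get
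\begin{multline*}
2[J_{lj}]\le(2m+1)\Bigl(\bigl|[E_{b_l}-E_{b_j}]\bigr|\\
+2[Y_{a_{l+1}}+Y_{a_{j+1}}]\Bigr)-[M].
\end{multline*}
Any sequence of initial states and scales $L\to\infty$ has a deterministic subsequence along which all the scaled martingales vanish almost surely on $[0,1]$. Along it, we extend the fluid limits of Lemma \ref{lem:fluid} to the $1$-Lipschitz functions $J_{lj}$. They satisfy
\begin{equation}\label{eq:J}
\dot J_{lj}\le(2m+1)\bigl(\dot Y_{a_{l+1}}+\dot Y_{a_{j+1}}\bigr).
\end{equation}

\emph{Step 2: only one stream works at a time.} We show that, in such a limit,
\begin{equation}\label{eq:one}
\sum_l\dot Y_{b_l}(t)\le\varphi\quad\text{at regular $t$ with }q(t)\ne0 .
\end{equation}
All the $G_l$ have the same limit. Call its derivative $g$. Equation \eqref{F2} at $b_l$ gives $\dot Y_{b_l}=\dot D_{a_l}-g$. Let $O=\{l:q_{b_l}(t)=0\}$. For $l\notin O$ we have $\dot Y_{b_l}=0$ and $\dot J_{lj}=0$ for all $j$, so we may assume that $O$ is nonempty. For $l\in O$ we have $\dot Y_{a_{l+1}}=1-g$, and hence $g\le1$.

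Suppose that $g<1$, and let $l\in O$. Then $\dot Y_{a_{l+1}}>0$, so $q_{a_{l+1}}(t)=0$. Consequently $\dot Y_{b_{l+1}}=\Lambda-g>0$, so $l+1\in O$. Going around the ring gives $q(t)=0$, which is excluded. Hence $g=1$, and by \eqref{eq:J} all $\dot J_{lj}$ vanish. Now \eqref{eq:one} follows from \eqref{eq:Y} and
\[
\sum_l\one\{v_{b_l}>0\}\le1+\sum_{l<j}\one\{v_{b_l}>0,\ v_{b_j}>0\}.
\]

\emph{Step 3: linear growth.} Fix $0<\varepsilon<\gamma/2$. A fluid limit with $|q(0)|\ge\kappa+1$ has $q\ne0$ on $[0,1]$. The scaled $Y$ is uniformly integrable by \eqref{eq:Y}. So \eqref{eq:one} implies that, for all large $L$,
\[
\E\sum_lY_{b_l}(L)\le(\varphi+\varepsilon)L
\]
from every state outside the finite set $F=\{|q|<(\kappa+1)L\}$.

Let $U=\sum_l(q_{a_l}-q_{b_l})\le|q|$. Counting the vehicles owned by the stations $b_l$ gives $\sum_l(D_{a_l}-D_{b_l})\le\sum_lY_{b_l}+m$. We may therefore fix $L$ so large that, outside $F$,
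\[
\E\,[U(L)-U(0)]\ge(\gamma-2\varepsilon)L .
\]

Sample the chain at the times $kL$. The martingale part $M_k$ of $U(kL)$ has increments of uniformly bounded variance, so $M_k=o(k)$ almost surely. By Kolmogorov's inequality on dyadic blocks, there is $x$ such that, from any state, with probability at least $1/2$ we have $M_k>-x-(\gamma-2\varepsilon)Lk$ for all $k$. On this event, the sampled chain started with $U\ge(\kappa+1)L+x$ never enters $F$.

Every state of $F$ leads to such a starting state, through a burst of arrivals at $a_1$. So the sampled chain visits $F$ only finitely often, and $\liminf_k U(kL)/(kL)\ge\gamma-2\varepsilon$ almost surely. For $kL\le t\le(k+1)L$, the value $|q(t)|$ is at least $|q((k+1)L)|$ minus the $o(k)$ arrivals in that interval. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

Take $\Lambda=n+1$ and $\varphi=n+\chi$, with $\chi\in\{0,1\}$. Both policies are balanced, so with impatient passengers they serve a fraction of the demand that tends to one as $m\to\infty$. With patient passengers the long-run service rate is at most $n(\Lambda+1)-\gamma=\varphi+2n$. The fraction served is then at most
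\[
\frac{3n+1}{n(n+2)}\le\frac6N\qquad\text{for every }m .
\]
For $\chi=0$ and $T_{ij}\equiv1$ the policy is optimal for the ORP, since every balanced policy has $\psi_{b_l}\ge\Lambda-1$. For $\chi=1$ it is connected and all its loads are below one, so the assumption on traps cannot be dropped from Theorem \ref{th:max}.

\section{The Conjecture of Fayolle and Lasgouttes}\label{sec:FL}

The model of \cite{FL} is a discrete-time chain, assumed irreducible, that records the queues and the position of one taxi each time it reaches a station. At a nonempty station $i$ the taxi removes one passenger and moves according to $P$. At an empty one it moves according to a second matrix, which we call $\alpha$. During each move a random vector of passengers arrives. Its law may depend on the origin, destination and type of the move, and given these it is independent of the past. Averaged over destinations, its mean is $\tau_i\lambda$ for a loaded move from $i$ and $\sigma_i\lambda$ for an empty one, where $\tau_i,\sigma_i>0$ are the mean durations.

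Their conditions involve a vector $F$ of visit frequencies and a mean time $\bar\tau>0$ between stops. These solve a linear system that has a unique solution when $\alpha$ has one closed class \cite[Prop.~3]{FL}. With $r=F/\bar\tau-\lambda$, that system \cite[(3.13)--(3.14)]{FL} becomes \eqref{eq:bal} together with $\lambda\tau+r\sigma=1$. Their condition (4.2) becomes $r>0$, which implies their (4.1). They prove these conditions necessary \cite[Thm.~4]{FL} and conjecture in their Section 4.2 that they are sufficient.

\begin{theorem}\label{th:FL}
In this model, suppose that $\alpha$ has exactly one closed class. The chain is positive recurrent if and only if the solution $r$ of \eqref{eq:bal} with $\lambda\tau+r\sigma=1$ is positive.
\end{theorem}

\begin{proof}
Only sufficiency remains to be shown. For each station and type of move, draw an i.i.d.\ list of pairs consisting of a destination and an arrival vector. Let $D(k)$ and $Y(k)$ count the loaded and empty moves from each station among the first $k$ moves. Scale by $L=|q(0)|\to\infty$. Since $|D(k)|+|Y(k)|=k$, subsequential limits exist and are Lipschitz.

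By the strong law, each limit satisfies \eqref{F2}, \eqref{F3} and $q=q(0)+(D\tau+Y\sigma)\lambda-D$. The change of time $t=D\tau+Y\sigma$ is bi-Lipschitz, with constants depending only on $\tau$ and $\sigma$. It turns the limit into a solution of \eqref{F1}--\eqref{F4} with $m=1$ and $s=\sigma$. By Theorem \ref{th:drain} there is $C$ such that $|q(\lceil CL\rceil)|/L\to0$ almost surely.

The numerator is at most $L$ plus the total size of the first $\lceil CL\rceil$ arrival vectors of all the lists. After division by $L$ this bound converges in mean, so the ratio is uniformly integrable. Criterion \eqref{eq:foster} now applies with $f=|q|$.
\end{proof}

\section{Conclusions}\label{sec:conc}

Letting passengers wait changes which open-loop rebalancing policies are good. The optimum of the loss model is never stable, and it can serve a vanishing share of demand as the network grows. Connected virtual-passenger policies are governed by their largest load when there are no traps, and by the sum of their loads on the rings above. Timers on the vehicles avoid this difficulty: on every network they give stability for any fleet above $m^*$ at nearly optimal cost, with no feedback between stations.

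Three questions remain open. First, the fleet size in Theorem \ref{th:max} comes from a compactness argument, and an explicit bound would be useful. Second, we have no exact criterion for a general network with traps in the range $\max_i\rho_i<1\le\sum_i\rho_i$. Third, we have not bounded waiting times, and these may be where feedback is most valuable.

\begin{thebibliography}{99}

\bibitem{ZP} R.~Zhang and M.~Pavone, ``Control of robotic mobility-on-demand systems: a queueing-theoretical perspective,'' arXiv:1404.4391, 2014.

\bibitem{BDLY} A.~Braverman, J.~G. Dai, X.~Liu, and L.~Ying, ``Empty-car routing in ridesharing systems,'' \emph{Operations Research}, vol.~67, 2019.

\bibitem{BFL} S.~Banerjee, D.~Freund, and T.~Lykouris, ``Pricing and optimization in shared vehicle systems: an approximation framework,'' \emph{Operations Research}, vol.~70, 2022.

\bibitem{ES} A.~N. Elmachtoub and J.~Shi, ``Tight guarantees for static policies in vehicle sharing networks,'' arXiv:2610.13089, 2026.

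\bibitem{PSFR} M.~Pavone, S.~L. Smith, E.~Frazzoli, and D.~Rus, ``Robotic load balancing for mobility-on-demand systems,'' \emph{International Journal of Robotics Research}, vol.~31, 2012.

\bibitem{KL} D.~Kang and M.~W. Levin, ``Maximum-stability dispatch policy for shared autonomous vehicles,'' \emph{Transportation Research Part B}, vol.~148, 2021.

\bibitem{LPCJ} L.~Li, T.~Pantelidis, J.~Y.~J. Chow, and S.~E. Jabari, ``A real-time dispatching strategy for shared automated electric vehicles with performance guarantees,'' \emph{Transportation Research Part E}, vol.~152, 2021.

\bibitem{ADF} L.~G. Afanassieva, F.~Delcoigne, and G.~Fayolle, ``On polling systems where servers wait for customers,'' \emph{Markov Processes and Related Fields}, vol.~3, 1997.

\bibitem{FL} G.~Fayolle and J.-M. Lasgouttes, ``A state-dependent polling model with Markovian routing,'' 1994; arXiv:1207.3233.

\bibitem{FMM} G.~Fayolle, V.~A. Malyshev, and M.~V. Menshikov, \emph{Topics in the Constructive Theory of Countable Markov Chains}. Cambridge University Press, 1995.

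\bibitem{RS} A.~N. Rybko and A.~L. Stolyar, ``Ergodicity of stochastic processes describing the operation of open queueing networks,'' \emph{Problems of Information Transmission}, vol.~28, 1992.

\bibitem{Dai} J.~G. Dai, ``On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models,'' \emph{Annals of Applied Probability}, vol.~5, 1995.

\bibitem{PC} J.-S. Pang and R.~Chandrasekaran, ``Linear complementarity problems solvable by a polynomially bounded pivoting algorithm,'' \emph{Mathematical Programming Study}, vol.~25, 1985.

\end{thebibliography}

\section*{Supplemental Material}

\begin{proof}[Proof of Lemma \ref{lem:flows}]
Run the chain in stationarity. The difference $q_i(1)-q_i(0)$ is integrable, and its two terms have the same law. Truncating both terms and using dominated convergence shows that its mean is zero. So loaded departures from $i$ have rate $\lambda_i$, and trips from $i$ to $j$ begin at rate $\lambda_ip_{ij}+r_i\alpha_{ij}$.

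Since $z$ is bounded and stationary, its mean drift is zero, which is \eqref{eq:bal}. By Little's law, the mean numbers of vehicles traveling loaded and empty are $\lambda\tau$ and $r\sigma$. This gives \eqref{eq:fleet}. The identities $\E v_i=r_iw_i$ and $r_i=\psi_iA_i$ follow from the transition rates. Finally, $m$ consecutive passenger arrivals at $i$ lead from any state to one with $v_i=0$, so $A_i<1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fluid}]
By the strong laws, each primitive differs from its mean by $o(L)$, uniformly over arguments of size $O(L)$. The argument of $\Pi_{ij}$ grows at rate at most $m/T_{ij}$. In any interval, the number of trips begun exceeds the number completed by at most $m$. So the increments of the scaled $|D|+|Y|$ are at most a fixed constant times the length of the interval, plus $o(1)$. The Arzel\`a--Ascoli argument gives the subsequence and the Lipschitz bound.

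Equation \eqref{F1} is conservation of passengers. Equation \eqref{F2} follows from
\[
z(t)-z(0)=D(t)(P-I)+Y(t)(\alpha-I)+o(L)
\]
and $|z|=m$. If $q_i(t)>0$ in the limit, then for large $L$ the queue at $i$ is nonempty on a neighborhood of $t$. No vehicle leaves $i$ empty there, which gives \eqref{F3}.

The number of trips completed from $i$ to $j$ equals both $D_ip_{ij}+Y_i\alpha_{ij}+o(L)$ and $\int e_{ij}/T_{ij}+o(L)$. The total vehicle time spent on the road is therefore $D\tau+Y\sigma+o(L)$. Over any interval, the vehicle time spent parked at $i$ is $w_i[Y_i]+o(L)$ under a timer policy. Under a virtual-passenger policy it is at most $m\int\one\{v_i>0\}=(m/\psi_i)[Y_i]+o(L)$. Each of the $m$ vehicles is always parked or on the road, so \eqref{F4} follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:first}]
We number the stations in the order in which their demand is met as the circulation of vehicles is raised from zero. This extends the ordering of queues used in \cite[Thm.~6]{FL} when $P=\alpha$, and it resembles parametric pivoting for linear complementarity problems \cite{PC}.

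Consider the equation
\begin{equation}\label{eq:xi}
\xi=(\xi\wedge\lambda)P+(\xi-\lambda)^+\alpha ,
\end{equation}
which $\xi^0=0$ solves. Suppose that stations $1,\dots,k-1$ have been numbered, and let $H$ be the set of the others. Suppose also that $\xi^{k-1}$ solves \eqref{eq:xi}, is at most $\lambda$ on $H$, and is at least $\lambda$ off $H$. Let $g>0$ be the stationary distribution of $K^H$. Let $\theta\ge0$ be the least value at which $\xi^{k-1}_i+\theta g_i=\lambda_i$ for some $i\in H$. Give one such station the number $k$, and put $\xi^k=\xi^{k-1}+\theta g$.

The right side of \eqref{eq:xi} increases by $\theta gK^H=\theta g$, so $\xi^k$ is again a solution and the induction continues. By construction, $\xi^k_k=\lambda_k$ and $\xi^k_i\le\lambda_i$ for $i>k$. At the end, $\xi^N-\lambda$ is a nonnegative solution of \eqref{eq:bal} with a zero coordinate, so it equals $r^0$. Hence $(\xi^k-\lambda)^+\le r^0<\psi$ for every $k$. Let $\varepsilon>0$ be the least of the numbers $\psi_i-r^0_i$ and of those numbers $\lambda_i-\xi_i^k$ that are positive.

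Now take $Q,R,d,y$ as in the lemma, and put $k=\min Q$, $\xi=\xi^k$ and $\Delta=d+y-\xi$. Subtracting \eqref{eq:xi} from the balance equations shows that $\Delta$ agrees outside $R$ with $\sum_i\zeta_i$, where
\[
\zeta_i=(d_i-\xi_i\wedge\lambda_i)\,P_{i\cdot}+\bigl(y_i-(\xi_i-\lambda_i)^+\bigr)\,\alpha_{i\cdot}\,.
\]
Let $R'=\{i\notin Q\cup R:\xi_i<\lambda_i\}$ and $K=K^{Q\cup R'}$. There are four cases.
\begin{itemize}
\item If $i\in Q$, then $i\ge k$, so $\xi_i\le\lambda_i$. Since $y_i=0$, we get $\zeta_i=\Delta_iK_{i\cdot}$.
\item If $i\notin Q\cup R\cup R'$, then $d_i=\lambda_i\le\xi_i$, and again $\zeta_i=\Delta_iK_{i\cdot}$.
\item If $i\in R$, the first coefficient in $\zeta_i$ is nonnegative and the second is at least $\varepsilon$. So $\zeta_i\ge\varepsilon K_{i\cdot}$.
\item If $i\in R'$, the first coefficient is at least $\varepsilon$ and the second is nonnegative. So $\zeta_i\ge\varepsilon K_{i\cdot}$.
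\end{itemize}
Put $W=S\setminus(R\cup R')$, a proper subset of $S$ that contains $k$. We have shown that
\[
\Delta_W(I-K_{WW})\ge\varepsilon\sum_{i\notin W}K_{iW} .
\]
Since $K$ is irreducible, $(I-K_{WW})^{-1}=\sum_{j\ge0}K_{WW}^j$ is nonnegative. Multiplying by it shows that $\Delta_k$ is at least $\varepsilon$ times the probability of any $K$-path that starts outside $W$, then stays in $W$, and ends at $k$. A shortest path from $S\setminus W$ to $k$ is such a path and has fewer than $N$ steps. Thus
\[
d_k-\lambda_k=\Delta_k\ge\delta:=\varepsilon\,p_{\min}^{N-1},
\]
where $p_{\min}$ is the smallest positive entry of $P$ and $\alpha$.
\end{proof}

\end{document}
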